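\documentclass[prl,aps,amsmath,amssymb,reprint]{revtex4-1}
\usepackage{bm}
\begin{document}

\title{Limits of the master--slave reduction in adaptive phase oscillator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At synchrony, most coupling weights of an adaptive network of $N$ phase oscillators are slaved to a master system of dimension $2N$. We determine how far such a reduction can extend to the full dynamics. We treat the adaptive Kuramoto--Sakaguchi model with coupling strength $\sigma$, adaptation rate $\epsilon$, and phase lags with $\sin(\beta-\alpha)>0$, a range that contains the desynchronization transition caused by stability islands. Among directed networks of large mean in-degree, the largest possible dimension of the global attractor per link is asymptotically $\min\{1,\sigma[1+\sin(\beta-\alpha)]/(2\epsilon)\}$. The upper bound holds for every network. It is matched by unstable periodic orbits in large networks whose in-degree is constant except at a fixed number of nodes. For exactly constant in-degree, $\cos(\beta-\alpha)\neq0$, and sufficiently slow adaptation, we construct multicluster states with at least $(N-2)^2/4$ positive Lyapunov exponents.
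\end{abstract}

\maketitle

Networks whose links evolve together with their nodes describe synaptic plasticity as well as chemical, epidemic, and social processes~\cite{review}. Adaptively coupled phase oscillators are among the simplest examples, and they already display frequency clusters and chimera-like states~\cite{AOK09,KAS17,BER19}. A basic obstacle to their analysis is size. Each link carries a dynamical variable, so a dense network of $N$ oscillators has of the order of $N^2$ degrees of freedom. How many of them matter?

For the stability of synchrony, the answer is known. Berner, Vock, Sch\"oll, and Yanchuk~\cite{BVSY} carried the master stability approach~\cite{PEC98} over to adaptive networks. They split the variational equation for $d$-dimensional nodes into a master system of dimension $N(d+1)$ and $N(N-1)$ slave variables, which relax at the adaptation rate. The method has since been extended to heterogeneous adaptation rules~\cite{BER21} and higher-order interactions~\cite{ANW24}.

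Several results suggest that a similar reduction might hold far from synchrony. Clark and Abbott~\cite{CLA24} showed that the Jacobian of a plastic neural network has at most $2N$ nontrivial eigenvalues at \emph{every} point of phase space. They noted that this does not determine the Lyapunov spectrum, and found numerically, for mean-field plasticity, that all but $O(N)$ exponents concentrate at the decay rate of the weights. For fast adaptation, the weights can be eliminated on a slow manifold~\cite{KUE26}, and a row-averaged model retains one weight per node~\cite{CES25}. We know of no rigorous estimates of the number of variables needed for general networks and adaptation rates.

In this Letter, we give such estimates for adaptive Kuramoto--Sakaguchi networks, in a parameter range that includes the desynchronization transition of Ref.~\cite{BVSY}. Over directed networks with a given large mean in-degree, our upper and lower bounds agree, including the leading constant. They show that $O(N)$ variables always suffice if the total input to a node stays bounded relative to the adaptation rate. At the other extreme, once a single link is about as strong as the adaptation rate, there can be as many unstable directions as links.

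We consider a directed network with $N$ nodes, $M$ links, and adjacency matrix $a_{ij}\in\{0,1\}$, $a_{ii}=0$. The dynamics is
\begin{align}
\dot\phi_i&=\omega-\sigma\sum_{j=1}^N a_{ij}\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\label{eq:phi}\\
\dot\kappa_{ij}&=-\epsilon\left(\kappa_{ij}+\sin(\phi_i-\phi_j+\beta)\right),\label{eq:kappa}
\end{align}
with $\sigma,\epsilon>0$. Only the $M$ weights of existing links are kept, and we work in the frame where $\omega=0$. The sign of the coupling is that of the general model in Ref.~\cite{BVSY}; the opposite sign amounts to $\beta\to\beta+\pi$. For networks with mean in-degree at most $r$, i.e., $M\le rN$, we define
\begin{equation}
K=\frac{\sigma r}{\epsilon},\qquad s=\sin(\beta-\alpha),\qquad \Gamma=\frac{1+s}{2}.
\end{equation}

We assume $s>0$ throughout. In the transition of Ref.~\cite{BVSY}, synchrony is stable at weak coupling, which requires $\sin(\alpha+\beta)<0$, and the stable region is an island, which then requires $\cos\alpha\sin\beta>0$. Hence $s=2\cos\alpha\sin\beta-\sin(\alpha+\beta)>0$. The values $\alpha=0.49\pi$ and $\beta=0.88\pi$ used there give $\Gamma\approx0.97$.

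All long-time behavior takes place on the global attractor $\mathcal A$, the union of the solutions that are bounded for all $t\in\mathbb R$. This set is compact and invariant, and $|\kappa_{ij}|\le1$ on it. We write $\dim\mathcal A$ for its upper box-counting dimension. If a periodic solution has $U$ Floquet multipliers outside the unit circle, then its unstable manifold places a $U$-dimensional disc in $\mathcal A$, so $\dim\mathcal A\ge U$.

These two numbers control the size of a master system. Suppose that smooth coordinates near $\mathcal A$ split Eqs.~\eqref{eq:phi}--\eqref{eq:kappa} into an autonomous master system and uniformly contracting slaves. The master state determines its own past, and the slaves have only one bounded response to that past. The master variables are therefore injective on $\mathcal A$, and by invariance of domain there are at least $U$ of them. Conversely, more than $2\dim\mathcal A$ generic smooth observables determine the state on $\mathcal A$~\cite{SAU91}.

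Our first result holds for every topology. All proofs are given in the Supplemental Material.

\medskip\noindent\textbf{Theorem 1.} \textit{Let $s>0$. Every network with $M\le rN$ satisfies}
\begin{equation}\label{eq:upper}
\frac{\dim\mathcal A}{N}\le\min\Big\{r+1,\ \Gamma K+\frac{K}{\sqrt r}+3\sqrt K+2\Big\}.
\end{equation}

For example, a globally coupled network with $\sigma=1/N$ and fixed $\epsilon$ has an attractor of dimension $O(N)$ in a phase space of dimension $N^2$. The bound grows as adaptation becomes slower, whereas the master system at synchrony always has two variables per node. The next theorem shows that this growth is real.

\medskip\noindent\textbf{Theorem 2.} \textit{Let $r\ge2$ be an integer, let $Ks>1$, and put}
\begin{equation}\label{eq:m}
m=\min\{r,\lceil\Gamma K\rceil\}.
\end{equation}
\textit{There is $N_0=N_0(r,K,\alpha,\beta)$ such that, for every $N>N_0$, some directed network with $N$ nodes and $M\le rN$ links has a periodic solution with at least $m(N-N_0)$ Floquet multipliers outside the unit circle. All but at most $N_0$ of its nodes have in-degree exactly $r$.}
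\medskip

Let $\mathcal D$ and $\mathcal U$ be the suprema of $\dim\mathcal A/N$ and $U/N$ over all networks with $M\le rN$ and their periodic solutions. The two theorems give $\mathcal U\sim\mathcal D\sim\min\{r,\Gamma K\}$ whenever $r$ and $K$ both tend to infinity. In particular, for fixed $\sigma$, $\epsilon$, $\alpha$, and $\beta$ with $s>0$,
\begin{equation}\label{eq:law}
\lim_{r\to\infty}\frac{\mathcal U}{r}=\lim_{r\to\infty}\frac{\mathcal D}{r}
=\min\Big\{1,\frac{\sigma}{\epsilon}\,\frac{1+\sin(\beta-\alpha)}{2}\Big\}.
\end{equation}
Thus $\Gamma\sigma=\epsilon$ is a sharp threshold at large mean in-degree. Below it, the attractor of every network misses a fixed fraction of the phase space dimensions. At and above it, there are networks with at least $M-rN_0$ unstable directions, where $N_0$ does not grow with $N$.

The mechanism is a rotation of the instability among the weights. A node is held at an unstable phase relation to its $r$ inputs, where a phase perturbation grows at a rate of at least $\Gamma\sigma r$. Meanwhile, $r-1$ combinations of its weights are slaves and decay at the rate $\epsilon$. A short modulation of the inputs then exchanges the phase perturbation with one of the slaves, and the process repeats with the next slave. If $m$ directions take turns, each grows at a mean rate of at least $[\Gamma\sigma r-(m-1)\epsilon]/m$ in the limit of long holding times. This rate is positive for $m$ as in Eq.~\eqref{eq:m}. We show that the required inputs can be approximated as closely as needed by a finite network of the same identical oscillators. At each instant, the Jacobian still has at most $2N$ eigenvalues different from $-\epsilon$.

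The closest precedent that we know is due to Turaev and Zelik~\cite{TUR03}. They used homoclinic bifurcations to obtain sharp dimension estimates for a class of abstract damped wave equations, where the usual lower bounds from equilibria fall short. Averaging Lyapunov exponents by exchanging directions is an idea of Millionshchikov and Ma\~n\'e, developed in Ref.~\cite{BOC05}. In our setting the equations and their parameters are fixed, and only the unweighted graph is chosen.

The networks of Theorem 2 contain a fixed number of nodes of large in-degree, whereas Ref.~\cite{BVSY} assumes a constant row sum. The reduction also fails under that assumption. It does so in dense networks, at splay-type multicluster states of the kind introduced in Ref.~\cite{BER19}.

\medskip\noindent\textbf{Theorem 3.} \textit{Let $s>0$ and $\cos(\beta-\alpha)\ne0$, let $r\ge2$ be even, and let $N>r+2$. There is a directed network with $N$ nodes, constant row sum $r$, a spanning tree, and a diagonalizable Laplacian with the following property. If $\sigma/\epsilon$ exceeds a threshold that depends only on $r$ and $\beta-\alpha$, the network has a multicluster state with at least $r(N-r-2)$ positive Lyapunov exponents, and}
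\begin{equation}
\dim\mathcal A\ge(r+1)(N-r-2).
\end{equation}

For $N=2r+2$, this gives $(N-2)^2/4$ positive exponents. The master stability function applies to the same network and decides the stability of synchrony with $2N$ variables.

In summary, for $\sin(\beta-\alpha)>0$ we have found the asymptotically exact worst-case dimension of adaptive Kuramoto--Sakaguchi networks of large mean in-degree. The two master variables per node that suffice at synchrony must in general be replaced by a number of order $\min\{r,\sigma r/\epsilon\}$. The lower bounds come from unstable solutions. They constrain reductions that are valid on the whole global attractor, and they make no statement about the dimension seen from a typical initial condition. We also leave open whether the constant in Eq.~\eqref{eq:law} is attained by networks with constant row sum, or by undirected networks.

\clearpage
\onecolumngrid
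\begin{center}
\textbf{\large Supplemental Material on:\\ Limits of the master--slave reduction in adaptive phase oscillator networks}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{1}

We measure time in units of $1/\epsilon$ and write $q=\sigma/\epsilon$ and $\delta=\beta-\alpha$. The model is then Eqs.~\eqref{eq:phi}--\eqref{eq:kappa} with $(\omega,\sigma,\epsilon)$ replaced by $(0,q,1)$. We have $K=qr$ and $s=\sin\delta>0$. Section~\ref{sec:upper} proves Theorem 1, Secs.~\ref{sec:single}--\ref{sec:assembly} prove Theorem 2, and Sec.~\ref{sec:dense} proves Theorem 3.

\section{Derivation of the upper bound for arbitrary networks}\label{sec:upper}

We use the following known result. \textit{If a $C^1$ diffeomorphism of a Riemannian manifold contracts all $n$-dimensional tangent volumes uniformly on a compact invariant set, then the upper box-counting dimension of that set is at most $n$.} It is due to Douady and Oesterl\'e~\cite{DOU80} for the Hausdorff dimension, and to Hunt~\cite{HUN96} and Gelfert~\cite{GEL03} for the box-counting dimension.

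Fix a solution in $\mathcal A$. For each link, put $\psi_{ij}=\phi_i-\phi_j$, $x_{ij}=\sin(\psi_{ij}+\beta)$, and $y_{ij}=\cos(\psi_{ij}+\alpha)$. Let $\xi_i$ be the variation of $\phi_i$, and let $\chi_{ij}$ be the variation of $\sqrt q\,\kappa_{ij}$. Then
\begin{align*}
\dot\xi_i&=-q\sum_j a_{ij}\kappa_{ij}y_{ij}(\xi_i-\xi_j)-\sqrt q\sum_j a_{ij}\sin(\psi_{ij}+\alpha)\chi_{ij},\\
\dot\chi_{ij}&=-\chi_{ij}-\sqrt q\cos(\psi_{ij}+\beta)(\xi_i-\xi_j).
\end{align*}
We write the matrix of this system as
\begin{equation*}
\mathcal J=-\mathbb I+\begin{pmatrix}\mathrm{diag}(1+J_i)+R_1&R_2\\R_3&0\end{pmatrix},
\qquad J_i=-q\sum_j a_{ij}\kappa_{ij}y_{ij},
\end{equation*}
where $(R_1)_{ij}=qa_{ij}\kappa_{ij}y_{ij}$. Since $|\kappa_{ij}|\le1$, the Frobenius norms of $R_1$, $R_2$, and $R_3$ are at most $q\sqrt M$, $\sqrt{qM}$, and $\sqrt{2qM}$. Each of these blocks has rank at most $N$, so its trace norm is at most $\sqrt N$ times its Frobenius norm. The diagonal entries of an orthogonal projection $\Pi$ lie in $[0,1]$. If $\Pi$ has rank $n$, it follows that
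\begin{equation}\label{eq:trace}
\mathrm{tr}(\Pi\mathcal J)\le-n+N+(q+3\sqrt q)\sqrt{NM}+q\sum_{i,j}a_{ij}\max\{-\kappa_{ij}y_{ij},0\}.
\end{equation}

We estimate the last sum up to a time derivative, in the spirit of Leonov's method~\cite{LEO92}. Consider one link and drop its indices. We have $\kappa\dot\kappa=-\kappa^2-\kappa x$. Moreover, $x+y$ is a sinusoid in $\psi$ with squared amplitude $2+2s$. Hence
\begin{equation*}
-\kappa y+\kappa\dot\kappa=-\kappa^2-\kappa(x+y)\le\frac{(x+y)^2}{4}\le\Gamma,
\qquad
\kappa\dot\kappa\le\frac{x^2}{4}\le\Gamma .
\end{equation*}
Together, these inequalities give
\begin{equation}\label{eq:storage}
\max\{-\kappa y,0\}\le\Gamma-\frac{\mathrm d}{\mathrm dt}\frac{\kappa^2}{2}.
\end{equation}

By Liouville's formula, the logarithmic growth rate of an $n$-dimensional tangent volume is $\mathrm{tr}(\Pi\mathcal J)$, where $\Pi$ projects onto its current span. Equations~\eqref{eq:trace} and \eqref{eq:storage} show that such a volume grows during time $t$ by a factor of at most
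\begin{equation*}
\exp\left[(D-n)t+qM/2\right],\qquad D=N+\Gamma qM+(q+3\sqrt q)\sqrt{NM}.
\end{equation*}
For $n=\lfloor D\rfloor+1$ and large $t$, the factor is less than one, uniformly on $\mathcal A$. Thus $\dim\mathcal A\le D+1$; this is trivially true if $n>N+M$. Inserting $M\le rN$ gives the second bound in Eq.~\eqref{eq:upper}. The first bound is the dimension of the phase space. This proves Theorem 1. \hfill$\square$

\section{Unstable directions of a single driven oscillator}\label{sec:single}

In this section, we study one oscillator with $r$ incoming links and prescribed inputs $z_j(t)\in\mathbb C$:
\begin{equation}\label{eq:driven}
\dot\phi=-q\sum_{j=1}^r\kappa_j\,\mathrm{Im}\big(z_je^{\mathrm i(\phi+\alpha)}\big),\qquad
\dot\kappa_j=-\kappa_j-\mathrm{Im}\big(z_je^{\mathrm i(\phi+\beta)}\big).
\end{equation}
A link from a node with phase $\theta_j(t)$ corresponds to $z_j=e^{-\mathrm i\theta_j}$. For now we allow all $|z_j|\le1$. This freedom is removed in Sec.~\ref{sec:assembly}.

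We call a period $P$ \emph{admissible} if $P=\pi/\nu$, where
\begin{equation}\label{eq:nu}
\nu=q\sin(\vartheta+\alpha)\sin(\vartheta+\beta)=\frac q2\left[\cos\delta-\cos(2\vartheta+\alpha+\beta)\right]>0
\quad\text{for some }\vartheta\in2\pi\mathbb Q .
\end{equation}
Since $|\cos\delta|<1$, the admissible periods are dense in a half-line $(P_0,\infty)$.

\medskip\noindent\textbf{Lemma 1.} \textit{Under the assumptions of Theorem 2, there are an admissible $P$ and piecewise continuous $P$-periodic inputs with $|z_j|\le1$ such that Eq.~\eqref{eq:driven} has a $P$-periodic solution with at least $m$ Floquet multipliers outside the unit circle and none on it.}
\medskip

\noindent\textit{Proof.} Since $\Gamma K\ge sK>1$, we have $2\le m\le r$. We also have $m<1+\Gamma K$.

We prescribe piecewise constant functions $\bm v(t)\in[-1,1]^r$ and $\psi(t)\in\mathbb R$, and solve
\begin{equation}\label{eq:base}
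\dot{\bm\kappa}=-\bm\kappa-\sin(\psi+\beta)\,\bm v,\qquad
\dot\phi=-q\sin(\psi+\alpha)\,\bm v\cdot\bm\kappa,\qquad \bm\kappa(0)=0,\quad\phi(0)=0.
\end{equation}
The result solves Eq.~\eqref{eq:driven} for the inputs $z_j=v_je^{\mathrm i(\psi-\phi)}$. With these inputs held fixed, the variations $\xi$ of $\phi$ and $\bm\chi$ of $\bm\kappa$ obey
\begin{equation}\label{eq:var}
\dot\xi=-q\cos(\psi+\alpha)(\bm v\cdot\bm\kappa)\,\xi-q\sin(\psi+\alpha)\,\bm v\cdot\bm\chi,\qquad
\dot{\bm\chi}=-\bm\chi-\cos(\psi+\beta)\,\bm v\,\xi .
\end{equation}

Let $\bm v^0,\dots,\bm v^{r-1}$ be the discrete cosine basis, $v^k_j=\cos[\pi k(j-\frac12)/r]$. These vectors are orthogonal, with $\bm v^0=(1,\dots,1)$ and $|\bm v^k|^2=r/2$ for $k\ge1$. We remove the decay of the weights by introducing
\begin{equation*}
X=e^t\xi,\qquad Y_k=e^t\sqrt{qs}\;\frac{\bm v^k\cdot\bm\chi}{|\bm v^k|},\qquad k=0,\dots,r-1 .
\end{equation*}
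While $\bm v=\pm\bm v^k$, the pair $(X,Y_k)$ obeys a closed system and all other $Y_l$ are constant. We now define four operations, each of which begins and ends with $\bm\kappa=0$.

\medskip\noindent\textit{Rest.} Take $\bm v=0$ for a time $\tau\ge0$. Then $\phi$ and all $Y_k$ are constant, and $X$ is multiplied by $e^\tau$.

\medskip\noindent\textit{Turn $k$.} Take $\bm v=\bm v^k$ and $\psi=-\beta$. By Eq.~\eqref{eq:base}, $\bm\kappa$ stays zero and $\phi$ is constant. Equation~\eqref{eq:var} becomes
\begin{equation*}
\dot X=X+aY_k,\qquad\dot Y_k=-aX,\qquad a=\sqrt{qs}\,|\bm v^k| .
\end{equation*}
Here $a^2\ge Ks/2>1/4$. With $\gamma=\sqrt{a^2-1/4}$, the propagator over a time $t$ is
\begin{equation*}
Q(t)=e^{t/2}\begin{pmatrix}p_+&p_0\\-p_0&p_-\end{pmatrix},\qquad
p_\pm=\cos\gamma t\pm\frac{\sin\gamma t}{2\gamma},\qquad p_0=\frac a\gamma\sin\gamma t .
\end{equation*}
Since $Q(\pi/\gamma)$ is a negative multiple of the identity, any given vector in the $(X,Y_k)$ plane reaches the $X$ axis during a turn of duration at most $\pi/\gamma$.

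\medskip\noindent\textit{Exchange $k$.} The function $p_+$ has a single zero $t_1$ in $(0,\pi/\gamma)$, and $p_-<p_+<0$ on $(t_1,\pi/\gamma)$. The function $p_0^2-p_+p_-$ is positive at $t_1$ and equals $-1$ at $\pi/\gamma$. It therefore vanishes at some $t_*$ between these points. At $t_*$, define $\tau_*=\ln(p_-/p_+)>0$.

The exchange consists of a turn $k$ of duration $t_*$, a rest of duration $\tau_*$, and the same turn again. Its propagator in the $(X,Y_k)$ plane is $Q(t_*)\,\mathrm{diag}(e^{\tau_*},1)\,Q(t_*)$. The diagonal entries of this matrix are
\begin{equation*}
e^{t_*}\left(p_+^2e^{\tau_*}-p_0^2\right)=0,\qquad e^{t_*}\left(p_-^2-p_0^2e^{\tau_*}\right)=0 .
\end{equation*}
The propagator is invertible, so it interchanges the $X$ axis and the $Y_k$ axis exactly.

\medskip\noindent\textit{Amplification.} This operation has three stages. In the first, we take $\bm v=\bm v^0$ and $\psi=\pi/4-(\alpha+\beta)/2$ for a long time $T$. The angles $\psi+\alpha$ and $\psi+\beta$ add up to $\pi/2$, so we can write
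\begin{equation*}
c_1=\sin(\psi+\beta)=\cos(\psi+\alpha),\qquad c_2=\sin(\psi+\alpha)=\cos(\psi+\beta).
\end{equation*}
Here $c_1^2=\sin^2(\pi/4+\delta/2)=\Gamma$. Counting $t$ from the start of the stage, we have $\bm\kappa=-c_1(1-e^{-t})\bm v^0$. With $Z=-c_2e^t\,\bm v^0\cdot\bm\chi$, Eq.~\eqref{eq:var} gives
\begin{equation*}
\dot X=\left[1+\Gamma K(1-e^{-t})\right]X+qZ,\qquad\dot Z=rc_2^2X .
\end{equation*}
Follow the solution that starts at $X=1$, $\bm\chi=0$. The off-diagonal coefficients are nonnegative, so $X$ and $Z$ stay nonnegative. Hence $X(T)\ge\exp[(1+\Gamma K)T-\Gamma K]$.

In the second stage, we keep $\psi$ and take $\bm v=-\bm v^0$ for the time $\ln(2-e^{-T})$. By Eq.~\eqref{eq:base}, this returns $\bm\kappa$ exactly to zero. In the third stage, we apply a turn $0$ until the solution that we are following lies on the $X$ axis again.

The durations and coefficients of the last two stages are bounded independently of $T$, and so are the inverses of their propagators. The amplification therefore fixes the unit vectors along $Y_1,\dots,Y_{r-1}$, and it multiplies the unit vector along $X$ by a number $g$ with
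\begin{equation}\label{eq:gain}
\ln|g|\ge(1+\Gamma K)T-O(1).
\end{equation}
Here and below, $O(1)$ denotes terms bounded independently of $T$.

By Eq.~\eqref{eq:base}, the phase $\phi$ advances during the amplification by $Kc_1c_2\,[T+O(1)]$. This advance is continuous in $T$, and it is either identically zero or unbounded. We restrict $T$ to the arbitrarily large values for which it belongs to $2\pi\mathbb Z$.

\medskip\noindent\textit{The full period.} For $k=1,\dots,m-1$ in succession, we apply an amplification followed by exchange $k$. We finish with a rest of duration $\tau\in[0,1]$. The total duration is $P=(m-1)T+O(1)$. At its end, $\bm\kappa=0$ and $\phi\in2\pi\mathbb Z$. Repeating the sequence gives $P$-periodic inputs and a $P$-periodic solution.

Let $V$ be the $m$-dimensional space spanned by the axes $X,Y_1,\dots,Y_{m-1}$. Amplifications and rests act diagonally on $V$, and exchange $k$ transposes the axes $X$ and $Y_k$. The product of these $m-1$ transpositions is a cycle of length $m$. The $m$th power of the monodromy matrix on $V$ is therefore a multiple of the identity, and all $m$ eigenvalues have the same modulus.

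In the variables $(X,Y_k)$, the determinant on $V$ has modulus $|g|^{m-1}e^{O(1)}$. Returning to $(\xi,\bm\chi)$ multiplies each eigenvalue by $e^{-P}$. By Eq.~\eqref{eq:gain}, the $m$ Floquet multipliers $\rho$ on $V$ satisfy
\begin{equation*}
\ln|\rho|\ge(m-1)\left(\frac{1+\Gamma K}{m}-1\right)T-O(1).
\end{equation*}
We fix $T$ so large that the right-hand side is positive and $P>P_0$ for all $\tau\in[0,1]$.

The remaining multipliers are those of the quotient $\mathbb R^{r+1}/V$. In the variables $(\xi,\bm\chi)$, the final rest acts on this quotient as the scalar $e^{-\tau}$. Only finitely many values of $\tau$ can therefore put one of these multipliers on the unit circle. We choose any other $\tau$ for which $P$ is admissible. \hfill$\square$

\section{Generation of periodic inputs by networks of identical oscillators}\label{sec:signals}

Fix an admissible $P=\pi/\nu$. We call a continuous $2P$-periodic function $\theta:\mathbb R\to\mathbb R$ a \emph{signal} if it is, modulo $2\pi$, the phase of a node in a $2P$-periodic solution of some finite network. All networks have the same parameters $q$, $\alpha$, and $\beta$.

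\medskip\noindent\textbf{Lemma 2.} \textit{Every continuous real $P$-periodic function is a uniform limit of signals.}
\medskip

\noindent\textit{Proof.} Constants are signals, because an isolated node has a constant phase. We proceed in three steps.

\medskip\noindent\textit{Sums.} Take two networks with solutions $\phi_i(t)$ and $\tilde\phi_k(t)$. Their Cartesian product has the nodes $(i,k)$. It has a link $(j,k)\to(i,k)$ for each link $j\to i$ of the first network, and a link $(i,l)\to(i,k)$ for each link $l\to k$ of the second. Give node $(i,k)$ the phase $\phi_i+\tilde\phi_k$, and give each link the weight that it has in its factor. The phase difference along every link is the same as in its factor, and the two coupling sums add. This is therefore a solution of the product network. Hence sums of signals are signals.

\medskip\noindent\textit{Uniform rotations.} Let $\vartheta$ be as in Eq.~\eqref{eq:nu}, and choose $L\ge2$ with $L\vartheta\in2\pi\mathbb Z$. Arrange $L$ layers of $k$ nodes in a ring, and let each node receive links from all nodes of the preceding layer. By Eq.~\eqref{eq:nu}, the phases $k\nu t+l\vartheta+\varphi_0$ in layer $l$ and the weights $-\sin(\vartheta+\beta)$ form a solution. It is $2P$-periodic modulo $2\pi$. Nodes with the phase $k\nu t+\varphi_0$ are thus available for every $k\ge1$ and every $\varphi_0$.

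\medskip\noindent\textit{Harmonics.} Let a new node receive one link from a node with the phase $k\nu t+\varphi_0$, and $n$ links from otherwise isolated nodes with the constant phase $\alpha$. We look for a small $2P$-periodic phase $f(t)$ of the new node. The periodic solution of $\dot\kappa=-\kappa-b(t)$ is $\kappa=-\mathcal F[b]$, where $\mathcal F[b](t)=\int_0^\infty e^{-\tau}b(t-\tau)\,\mathrm d\tau$. The equation for $f$ is therefore
\begin{gather*}
\dot f=qn\,\mathcal F[\sin(f+\delta)]\sin f+q\,G(f),\\
G(f)=\mathcal F[\sin(f-k\nu t-\varphi_0+\beta)]\,\sin(f-k\nu t-\varphi_0+\alpha).
\end{gather*}
With $f=w/n$, it reads
\begin{gather}
\frac{\dot w}{qn}=sw+G(0)+E_n(w),\label{eq:w}\\
E_n(w)=n\,\mathcal F[\sin(\delta+w/n)]\sin(w/n)-sw+G(w/n)-G(0).\nonumber
\end{gather}
We work with continuous $2P$-periodic functions and the supremum norm. On the ball $\|w\|\le2/s$, Taylor's formula shows that both the norm and the Lipschitz constant of $E_n$ are $O(1/n)$.

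The operator $s-(qn)^{-1}\mathrm d/\mathrm dt$ has the inverse
\begin{equation*}
S_n[b](t)=qn\int_0^\infty e^{-qns\tau}b(t+\tau)\,\mathrm d\tau .
\end{equation*}
Its norm is $1/s$, and $S_n[b]\to b/s$ uniformly for each continuous periodic $b$. Equation~\eqref{eq:w} is equivalent to $w=-S_n[G(0)+E_n(w)]$. Since $\|G(0)\|\le1$, the right-hand side is a contraction of the ball into itself for large $n$. Its fixed point $w_n$ converges uniformly to $-G(0)/s$.

Thus $w_n/n$ is a signal. By the first step, so is $\lfloor cn\rfloor w_n/n$ for every $c\ge0$. It follows that $-cG(0)/s$ is a uniform limit of signals. A direct calculation gives
\begin{equation*}
G(0)=\mathrm{const}-\frac{\cos\left(2k\nu t+2\varphi_0-\alpha-\beta-\arctan k\nu\right)}{2\sqrt{1+k^2\nu^2}} .
\end{equation*}
Here $2k\nu=2\pi k/P$, and $k$, $c$, and $\varphi_0$ are arbitrary. The closure of the set of signals contains the constants and is closed under addition. It therefore contains every real trigonometric polynomial of period $P$, and the lemma follows from the Weierstrass approximation theorem. \hfill$\square$

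\section{Construction of the extremal networks}\label{sec:assembly}

We now combine the two lemmas. Take $P$, $\bm v$, $\psi$, $\phi$, and $z_j$ from the proof of Lemma 1. First we approximate the inputs by phases, using the standard chattering construction of control theory~\cite{WAR72}. The functions $\theta_j^\pm=\phi-\psi\pm\arccos v_j$ on $[0,P]$ satisfy
\begin{equation*}
z_j=\tfrac12\big(e^{-\mathrm i\theta_j^+}+e^{-\mathrm i\theta_j^-}\big).
\end{equation*}
Alternating ever faster between $\theta_j^+$ and $\theta_j^-$, with equal durations, gives functions $\theta$ for which $e^{-\mathrm i\theta}$ converges weakly to $z_j$. Each such $\theta$ can be approximated in $L^2(0,P)$ by continuous real $P$-periodic functions, and these can be approximated uniformly by signals. We obtain signals $\theta_j^{(l)}$ with
\begin{equation*}
e^{-\mathrm i\theta_j^{(l)}}\rightharpoonup z_j\quad\text{weakly in }L^2(0,2P)\quad\text{as }l\to\infty .
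\end{equation*}

Let $\Phi_l$ and $\Phi$ be the time-$2P$ maps of Eq.~\eqref{eq:driven} for the approximating and the limiting inputs. We claim that $\Phi_l\to\Phi$ in $C^1$ on compact sets. Consider Eq.~\eqref{eq:driven} together with its variational equation, and take any convergent sequence of initial conditions. The corresponding solutions on $[0,2P]$ are uniformly bounded and uniformly Lipschitz. Every subsequence thus has a uniformly convergent subsequence. The right-hand side is affine in the real and imaginary parts of the inputs, so we may pass to the limit in the integral form of the equations. The limit solves the equations for the inputs $z_j$, and it is therefore unique. This proves the claim.

By Lemma 1, $\Phi$ has a hyperbolic fixed point with at least $m$ multipliers outside the unit circle. The same then holds for $\Phi_l$ with $l$ large. We fix such an $l$.

Take the disjoint union of $r$ finite networks that generate $\theta_1^{(l)},\dots,\theta_r^{(l)}$. Add isolated nodes until the mean in-degree is at most $r$, and let $N_0$ be the resulting number of nodes. Then add $N-N_0$ further nodes. Each of them receives one link from each of the $r$ signal nodes and has no outgoing link. The whole network satisfies $M\le rN$.

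Each further node obeys Eq.~\eqref{eq:driven} with the inputs $e^{-\mathrm i\theta_j^{(l)}}$. We place all of them on the periodic solution through the fixed point of $\Phi_l$. The monodromy matrix of the resulting $2P$-periodic solution of the network is block triangular. It has $N-N_0$ diagonal blocks equal to the derivative of $\Phi_l$ at its fixed point. Hence at least $m(N-N_0)$ multipliers lie outside the unit circle. This proves Theorem 2. \hfill$\square$

\section{Multicluster states in networks with constant row sum}\label{sec:dense}

\noindent\textit{The network.} The core consists of $r/2+1$ pairs of nodes. Each core node receives links from all $r$ core nodes outside its own pair. We distinguish one pair $*$ and add $N-r-2$ outer nodes. These have the same in-neighbors as the nodes of $*$ and no outgoing links.

The row sum is $r$, and every node can be reached from any core node. The adjacency matrix $A_0$ of the core is symmetric. The full adjacency matrix $A$ arises from $A_0$ by repeating a row and adding zero columns, so $\mathrm{rank}\,A=\mathrm{rank}\,A_0$. Every eigenvector of $A_0$ with a nonzero eigenvalue extends to an eigenvector of $A$. Together with $\ker A$, these vectors span $\mathbb R^N$. Thus the Laplacian $r\mathbb I-A$ is diagonalizable.

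\medskip\noindent\textit{The multicluster state.} Suppose that a node with phase $\phi$ receives links with weights $\kappa_1$ and $\kappa_2$ from two nodes with phases $\Omega t$ and $\Omega t+\pi/2$. Put $w=(\kappa_2+\mathrm i\kappa_1)e^{\mathrm i(\phi-\Omega t+\beta)}$. Then
\begin{equation}\label{eq:pair}
\dot w=1-w+\mathrm i(\dot\phi-\Omega)w,
\end{equation}
and the two links contribute $q\,\mathrm{Re}(e^{-\mathrm i\delta}w)$ to $\dot\phi$.

We give pair $a$ the phases $\Omega_at$ and $\Omega_at+\pi/2$, and use the constant solutions $w=1/[1-\mathrm i(\Omega_a-\Omega_b)]$ of Eq.~\eqref{eq:pair}. Write $h=q^{-1/2}$ and $\Omega_a=x_a/h$. We obtain a solution of the core exactly when
\begin{equation}\label{eq:freq}
x_a=\sum_{b\ne a}\frac{h\cos\delta+s(x_a-x_b)}{h^2+(x_a-x_b)^2}\qquad\text{for all }a .
\end{equation}
At $h=0$, this is Stieltjes' equilibrium problem for the zeros of Hermite polynomials~\cite{SZE75}. Its ordered solutions are the critical points of
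\begin{equation*}
\frac12\sum_ax_a^2-s\sum_{a<b}\ln(x_b-x_a)\qquad\text{on}\quad x_1<x_2<\dots<x_{r/2+1}.
\end{equation*}
This function has a positive definite Hessian, and it diverges at the boundary and at infinity. It therefore has a nondegenerate minimum. By the implicit function theorem, the minimum continues to a solution of Eq.~\eqref{eq:freq} for small $h>0$.

We label the pairs so that $*$ has the smallest frequency if $\cos\delta>0$, and the largest if $\cos\delta<0$. The $r/2$ numbers $d_b=x_*-x_b$, $b\ne*$, then satisfy $\cos\delta/d_b<0$. Their moduli $\ell_b=|d_b|$ are distinct.

\medskip\noindent\textit{The outer nodes.} Keep the core on this solution. For one outer node, write $w_b=hW_b$ for the variable belonging to pair $b$, and use the time $t/h$. Equation~\eqref{eq:pair} becomes
\begin{equation}\label{eq:W}
W_b'=1-hW_b+\mathrm i(\phi'-x_b)W_b,\qquad\phi'=\mathrm{Re}\Big(e^{-\mathrm i\delta}\sum_{b\ne*}W_b\Big).
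\end{equation}
The $W_b$ obey a closed autonomous system of real dimension $r$. By Eq.~\eqref{eq:freq}, it has the equilibrium $W_b=1/(h-\mathrm id_b)$, at which $\phi'=x_*$. We show that this equilibrium is repelling for small $h$. By continuity, it suffices to consider $h=0$.

At $h=0$, the variations $\eta_b$ of $W_b$ satisfy
\begin{equation*}
\eta_b'=\mathrm id_b\eta_b-\frac1{d_b}\,\mathrm{Re}\Big(e^{-\mathrm i\delta}\sum_{c\ne*}\eta_c\Big).
\end{equation*}
This is a real rank-one perturbation of $r/2$ planar rotations. Its characteristic polynomial is the case $\varrho=1$ of the monic polynomial
\begin{equation*}
H_\varrho(\lambda)=F_\varrho(\lambda)\prod_b(\lambda^2+\ell_b^2),\qquad
F_\varrho(\lambda)=1+\varrho\sum_b\frac{s-|\cos\delta|\,\lambda/\ell_b}{\lambda^2+\ell_b^2}.
\end{equation*}
For small $\varrho>0$, the roots are $\pm\mathrm i\ell_b+\varrho(|\cos\delta|\pm\mathrm is)/(2\ell_b)+O(\varrho^2)$. All $r$ of them have positive real parts.

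No root reaches the imaginary axis for any $\varrho>0$. By conjugation symmetry, we need only check $\lambda=\mathrm iy$ with $y\ge0$. We have $H_\varrho(0)>0$, and $H_\varrho(\mathrm i\ell_b)\ne0$ because the $\ell_b$ are distinct. For any other $y$, the condition $\mathrm{Im}\,F_\varrho(\mathrm iy)=0$ gives $\sum_b[\ell_b(\ell_b^2-y^2)]^{-1}=0$. In that case,
\begin{equation*}
\mathrm{Re}\,F_\varrho(\mathrm iy)=1+\varrho s\sum_b\frac{1}{\ell_b^2-y^2}
=1+\varrho s\sum_b\frac{1-y/\ell_b}{\ell_b^2-y^2}
=1+\varrho s\sum_b\frac1{\ell_b(\ell_b+y)}>0 .
\end{equation*}
Hence all roots have positive real parts at $\varrho=1$. The equilibrium of Eq.~\eqref{eq:W} is therefore repelling for $h$ below a threshold that depends only on $r$ and $\delta$.

Place every outer node at this equilibrium. Along the resulting multicluster state, the change of variables $(\phi,\bm\kappa)\mapsto(\phi,W)$ and its inverse have bounded derivatives. The outer nodes do not act on the core or on each other. Each of them therefore contributes $r$ positive Lyapunov exponents, which gives $r(N-r-2)$ in total.

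Finally, start each outer node with an arbitrary phase and with $W$ in a small neighborhood of the repelling equilibrium. The weights then remain bounded in backward time, and they are always bounded in forward time. All these states belong to $\mathcal A$, which thus contains a disc of dimension $(r+1)(N-r-2)$. This proves Theorem 3. \hfill$\square$

\end{document}
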